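\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remm}{Remark}
\newenvironment{proof}{\noindent {\em Proof.}}{\hfill $\square$\medskip}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{frontmatter}

\title{One-dimensional normal hyperbolicity characterizes the recurrent sets that weak periodic forcing cannot make chaotic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A compact chain transitive set of a smooth flow is shown to acquire a nearby horseshoe under arbitrarily $C^\infty$-small time-periodic forcing, unless it is a fixed point with at most one eigenvalue on the imaginary axis, a normally hyperbolic arc of fixed points, or a normally hyperbolic circle. The forcing may depend on the state, and its period is not prescribed. Near the three exceptions, the entropy stays zero under every $C^1$-small forcing. Consequently, every smooth flow on a closed manifold is a $C^\infty$ limit of Morse--Smale flows or of periodically forced flows with a horseshoe.
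\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A linear system $\dot x=Ax$ is hyperbolic if $A$ has no eigenvalue on the imaginary axis. Its response to a weak forcing is as simple as possible: exactly one trajectory stays near the origin at all times. A hyperbolic fixed point of a nonlinear system behaves in the same way. A hyperbolic limit cycle survives as a moving circle \cite{HPS}, and the cyclic order of the trajectories on that circle rules out chaos.

Other recurrent behaviors are fragile. An arbitrarily weak periodic forcing creates horseshoes near homoclinic loops \cite{Melnikov,WangOtt} and heteroclinic cycles \cite{LR}, and small perturbations make quasi-periodic tori chaotic \cite{NRT}. Each of these results starts from an explicit model of the unperturbed motion.

Forni, Mauroy and Sepulchre \cite{FMS} describe the robust attractors through the linearized dynamics. Near a hyperbolic sink the linearization contracts a metric. Near a one-dimensional normally hyperbolic attractor it contracts a cone field, that is, the system is differentially positive \cite{FS}. They also observe that a homoclinic loop admits no such cone field. In their work the dimension and the normal hyperbolicity of the attractor are hypotheses. One may ask whether any other recurrent behavior stays simple under weak forcing. The answer is negative, for attractors and for sets of saddle type alike.

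\begin{thm}
\label{thm:intro}
Let $\Lambda$ be a compact chain transitive set of a smooth flow. If $\Lambda$ is a fixed point with at most one eigenvalue on the imaginary axis, a normally hyperbolic arc of fixed points, or a normally hyperbolic circle, then the trajectories that stay near $\Lambda$ have zero entropy under every $C^1$-small forcing. In every other case there are time-periodic forcings, arbitrarily small in the $C^\infty$ topology, that create a horseshoe arbitrarily near $\Lambda$.
\end{thm}

A forcing is a time-dependent vector field added to the system. It may depend on the state, and its period may be long. There is no genericity assumption and no restriction on the dimension. In particular, a Kupka--Smale flow on a closed manifold resists weak periodic forcing exactly when it is Morse--Smale (Corollary~\ref{cor:MS}). This is a counterpart, for forced systems and in the $C^\infty$ topology, of the weak Palis conjecture \cite{Crovisier}.

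The proof rests on one observation. A horseshoe appears as soon as the forcing can carry two distinct points of the unstable manifold of a forced saddle onto its stable manifold. We show that this can be done unless $\Lambda$ has at most one neutral direction and all its short secants point in that direction.

Section~\ref{sec:forcing} fixes the definitions and reduces the problem to maps. Section~\ref{sec:saddles} explains how horseshoes are created. Section~\ref{sec:linearization} derives the constraints on the linearization. Section~\ref{sec:NH} states and proves the precise form of Theorem~\ref{thm:intro}, together with its version for diffeomorphisms, and compares it with earlier work. Section~\ref{sec:why} discusses the hypotheses.

\section{Weak forcing and recurrence}
\label{sec:forcing}

\subsection{Flows}

Let $\calX$ be a Riemannian manifold and let $\dot x=f(x)$ be a smooth ($C^\infty$) system with complete flow $\psi^t$. A \emph{forcing} is a smooth time-dependent vector field $g$, which defines the forced system
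\begin{equation}
\label{eq:forced}
\dot x=f(x)+g(t,x).
\end{equation}
We write $\|g\|_r$ for the supremum on $\real\times\calX$ of the derivatives of $g$ of order at most $r$ in $(t,x)$. A \emph{horseshoe} of a map is a compact invariant hyperbolic set on which the map is conjugate to the full shift on two symbols. A periodic forcing has a horseshoe in a set $\calO$ if the evolution map of \eqref{eq:forced} over some multiple of the period has a horseshoe whose trajectories stay in $\calO$.

\begin{defi}
\label{def:immune}
A compact invariant set $\Lambda$ is \emph{immune} if there are a neighborhood $\calO$ of $\Lambda$, an integer $r\geq 1$ and $\varepsilon>0$ such that no periodic forcing with $\|g\|_r<\varepsilon$ has a horseshoe in $\calO$.
\end{defi}

\subsection{Maps}

Let $\phi$ be a smooth diffeomorphism of $\calX$, with differential $\partial\phi$. A \emph{$\delta$-chain} of length $N\geq1$ is a sequence $x_0,\dots,x_N$ with $\dist(\phi(x_{j-1}),x_j)<\delta$. A nonempty compact invariant set $\Lambda$ is \emph{chain transitive} if, for every $\delta>0$, any two of its points are joined by a $\delta$-chain in $\Lambda$. A chain transitive set of a flow is connected, and it is chain transitive for the time-one map \cite{Conley,Hurley}. Compact limit sets are chain transitive. The maximal chain transitive subsets of a compact invariant set are its \emph{chain classes}.

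Fix a relatively compact open neighborhood $\calO$ of $\Lambda$, an integer $r\geq1$ and $\varepsilon>0$. A map $\phi\circ h$ is \emph{admissible} if $h$ is a smooth diffeomorphism with compact support in $\calO$, at $C^r$ distance less than $\varepsilon$ from the identity. A \emph{word} is a finite composition of admissible maps. The trajectory of a point under a word is the sequence of its images under the successive factors. We call $\Lambda$ \emph{immune for $\phi$} if, for some $(\calO,r,\varepsilon)$, no word has a horseshoe whose trajectories stay in $\calO$. This property is preserved when $\calO$ or $\varepsilon$ decreases and when $r$ increases. It holds for $\phi$ if and only if it holds for $\phi^{-1}$.

\begin{lem}
\label{lem:reduction}
A set that is immune for a flow is immune for its time-one map.
\end{lem}

\begin{proof}
Take $(\calO,r,\varepsilon)$ from Definition~\ref{def:immune}, and a relatively compact open neighborhood $\calO'$ of $\Lambda$ with $\psi^t(\calO')\subset\calO$ for $0\leq t\leq1$. Let $h(x)=\exp_x v(x)$ be supported in $\calO'$ and $C^r$-close to the identity. Put $h_t(x):=\exp_x(s(t)v(x))$, where $s:[0,1]\to[0,1]$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. Then $\psi^t\circ h_t$ is the evolution of \eqref{eq:forced} on $[0,1]$ for
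\[
g(t,\cdot):=\psi^t_*\big(\dot h_t\circ h_t^{-1}\big).
\]
This field vanishes near $t=0$ and $t=1$, and its $C^r$ norm is $O(\|v\|_{C^r})$. Concatenating such fields realizes any word as the period map of a smooth periodic forcing. If the factors are close enough to $\psi^1$, then $\|g\|_r<\varepsilon$, whatever their number. Trajectories of the word in $\calO'$ become trajectories of \eqref{eq:forced} in $\calO$.
\end{proof}

For nearby points we write $\Delta(x,y):=\exp_x^{-1}y$. We use two elementary perturbations, both obtained with bump functions.
\begin{itemize}
\item[(P1)] In normal coordinates at $x\in\Lambda$, an affine map within $\tau$ of the identity agrees, on a ball of fixed radius, with a diffeomorphism supported in $\calO$ at $C^r$ distance $O(\tau)$ from the identity.
\item[(P2)] Two points of $\Lambda$ at distance at least $d$ can be displaced independently by at most $\delta$, by a diffeomorphism supported in $\calO$ at $C^r$ distance $O(\delta/d^r)$ from the identity.
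\end{itemize}
Here $\tau$, $d$ and $\delta/d^r$ are small.

\section{Forced saddles and horseshoes}
\label{sec:saddles}

In Sections~\ref{sec:saddles} and \ref{sec:linearization}, $\Lambda$ is chain transitive and immune for $\phi$. We fix corresponding data $(\calO,r,\varepsilon)$ with $r\geq2$ and $\varepsilon$ small.

\subsection{Two points of an unstable manifold}

A \emph{forced saddle} is a word $P$ with a hyperbolic fixed point $p$ whose trajectory lies in $\Lambda$ and whose stable and unstable spaces are both nonzero. Take coordinates $(\xi,\zeta)$ on a small open box centered at $p$ in which the local unstable and stable manifolds are $W^u=\{\zeta=0\}$ and $W^s=\{\xi=0\}$. The box is so small that the trajectories of its points under $P$ lie in $\calO$.

\begin{lem}
\label{lem:two}
No word sends two distinct points of $W^u$ into $W^s$ along trajectories contained in $\calO$.
\end{lem}

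\begin{proof}
The argument is that of the Smale--Birkhoff theorem. Suppose that $G$ is such a word, and let $a_1\neq a_2$ be the two points. Admissibility is an open condition. We can therefore change the differential of the first factor of $G$ slightly at $a_1$ and $a_2$, without changing their trajectories, so that $G(W^u)$ is transverse to $W^s$ at $G(a_1)$ and $G(a_2)$. By the implicit function theorem, near $a_i$ the relation $G(\xi',\zeta')=(\xi'',\zeta'')$ takes the form
\[
(\xi',\zeta'')=\Psi_i(\xi'',\zeta'),
\]
with $\Psi_i$ smooth on a neighborhood of $0$. For orbits of $P$ that stay in the box, the relation $P^N(\xi,\zeta)=(\xi',\zeta')$ takes the form
\[
(\xi,\zeta')=\Phi_N(\xi',\zeta),
\]
where $\Phi_N$ is defined on the box and tends to $0$ in $C^1$ as $N\to\infty$. This is Shilnikov's form of the inclination lemma \cite[Chapter 3]{SSTC}.

Given $(i_j)\in\{1,2\}^{\mathbb Z}$, consider the equations
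\[
(\xi_j,\zeta'_j)=\Phi_N(\xi'_j,\zeta_j),\qquad
(\xi'_j,\zeta_{j+1})=\Psi_{i_j}(\xi_{j+1},\zeta'_j).
\]
Substituting the second into the first gives a fixed point equation for the sequence $(\xi_j,\zeta_j')$. For large $N$ it is a contraction of a small ball of $\ell^\infty$. Its solution gives an orbit $w_j=(\xi_j,\zeta_j)$ of $Q:=G\circ P^N$ with $P^N(w_j)$ near $a_{i_j}$. The map $(i_j)\mapsto w_0$ is injective and conjugates the shift to $Q$. It is continuous, since each step of the fixed point iteration involves finitely many symbols in each coordinate.

Linearizing the two relations and eliminating the primed variables, we find that $\partial Q(\delta\xi,\delta\zeta)=(\delta\xi'',\delta\zeta'')$ satisfies
\[
|\delta\xi|\leq\tau_N(|\delta\xi''|+|\delta\zeta|),\qquad
|\delta\zeta''|\leq C|\delta\xi''|+\tau_N|\delta\zeta|,
\]
with $C$ fixed and $\tau_N\to0$. Thus the cone $|\delta\zeta|\leq2C|\delta\xi|$ is strictly invariant and expanded, and its complement is expanded backward. So $Q$ has a horseshoe with trajectories in $\calO$, which contradicts immunity.
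\end{proof}

\subsection{Routes}

Write $\mathfrak m(A):=\|A^{-1}\|^{-1}$. A continuous invariant splitting $T_\Lambda\calX=F\oplus E$ is \emph{dominated} if, for some $N\geq1$,
\[
\|\partial\phi^N|_{E(x)}\|<\mathfrak m(\partial\phi^N|_{F(x)})\qquad\forall x\in\Lambda.
\]
A splitting $V_1\oplus\dots\oplus V_m$ is dominated if each of its \emph{cuts}
\[
F=V_1\oplus\dots\oplus V_i,\qquad E=V_{i+1}\oplus\dots\oplus V_m\qquad(1\leq i<m)
\]
is dominated. An invariant bundle $V$ is \emph{contracted} if $\|\partial\phi^N|_{V(x)}\|<1$ for some $N\geq1$ and all $x$. It is \emph{expanded} if it is contracted by $\phi^{-1}$, and \emph{neutral} if it is neither. For a dominated or partially hyperbolic splitting there is an \emph{adapted} Riemannian metric, in which the defining inequalities hold with $N=1$ \cite{Gourmelon}.

We use Selgrade's theorem \cite{Selgrade}, \cite[Chapter 5]{CK}, which applies to maps by suspension: \emph{over a chain transitive set there is a dominated splitting $V_1\oplus\dots\oplus V_m$, $m\geq1$, such that the space $\mathbb PV_i$ of lines in $V_i$ is chain transitive under $\partial\phi$ for every $i$.} We fix this splitting.

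A \emph{route} from $x\in\Lambda$ to $y\in\Lambda$ is a word that sends $x$ to $y$ along a trajectory in $\Lambda$, and whose factors have differentials that preserve every $V_i$ along this trajectory. The route is \emph{closed} if $x=y$. Its \emph{multipliers} are then the eigenvalues of its differential at $x$.

By (P1) and the continuity of the bundles, every sufficiently fine chain in $\Lambda$, or in $\mathbb PV_i$, is followed exactly by a route. With compactness and Selgrade's theorem this gives (R1) and (R2) below. Property (R3) follows from adapted metrics when $\varepsilon$ is small, and (R4) from (P1).
\begin{itemize}
\item[(R1)] Any two points of $\Lambda$ are joined by a route of uniformly bounded length, whose factors are admissible for $\varepsilon/2$.
\item[(R2)] Any line in $V_i$ is sent to any other line in $V_i$ by some route.
\item[(R3)] The multipliers of a closed route on $V_i$ have larger modulus than those on $V_{i+1}$. They lie inside the unit circle if $V_i$ is contracted, and outside if $V_i$ is expanded.
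\item[(R4)] The differentials of the closed routes at $p$ form an open subset of $\prod_i GL(V_i(p))$.
\end{itemize}
A cut $F\oplus E$ is \emph{realized} if some closed route is a forced saddle with unstable space $F(p)$ and stable space $E(p)$.

\subsection{Pairs of chains}

An unordered pair of points of $\Lambda$ is \emph{$\theta$-aligned} with a bundle $F$ if it can be written as $\{x,y\}$ with $0<\dist(x,y)<\theta$ and with an angle less than $\theta$ between $\Delta(x,y)$ and $F(x)$. The next lemma says that two chains cannot separate along $F$ and later merge along $E$.

\begin{lem}
\label{lem:pair}
Let $F\oplus E$ be a realized cut. For every small $\theta>0$ and every $d>0$ there is $\delta>0$ with the following property. No two $\delta$-chains in $\Lambda$ of equal length start $\theta$-aligned with $F$, stay at distance at least $d$ from each other, and end $\theta$-aligned with $E$.
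\end{lem}

\begin{proof}
Fix a forced saddle $(P,p)$ that realizes the cut. Suppose that two such chains start at $\{x,y\}$ and end at $\{x',y'\}$, labelled as in the definition of alignment. Let $G$ be a route from $p$ to $x$ given by (R1). Its $C^2$ norm near $p$, and that of its inverse, are bounded independently of $x$.

Put $\Delta:=\Delta(x,y)$. Since $\partial G(p)F(p)=F(x)$, there is $e\in F(p)$ with $\partial G(p)e=\Delta+O(\theta|\Delta|)$. Let $a\in W^u$ be the point with coordinate $e$. Since $|\Delta|<\theta$,
\[
\Delta(x,G(a))=\Delta+O(\theta|\Delta|).
\]
Hence a linear map within $O(\theta)$ of the identity, in normal coordinates at $x$, sends $G(a)$ to $y$. For small $\theta$, (P1) allows us to absorb this map in the last factor of $G$. The resulting word sends the points $p\neq a$ of $W^u$ to $x$ and $y$. Their trajectories stay within $O(\theta)$ of $\Lambda$, so they lie in $\calO$.

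In the same way, by modifying the first factor of a route from $x'$ to $p$, we obtain a word that sends $x'$ and $y'$ into $W^s$. The bound on $\theta$ needed so far does not depend on $d$.

If $\delta/d^r$ is small, (P2) gives a word that follows both chains exactly. The composition of the three words contradicts Lemma~\ref{lem:two}.
\end{proof}

The direction in which two chains separate is controlled by contraction.

\begin{lem}
\label{lem:departure}
Let $F\oplus E$ be a cut, and let $K\subset\Lambda$ be a compact invariant set over which $E$ is contracted. For every small $\theta>0$ there are $d,\delta>0$ with the following property. If $(x_j)$ and $(y_j)$ are $\delta$-chains of length $N$, in $K$ and $\Lambda$ respectively, with $\dist(x_0,y_0)\leq d$ and $\dist(x_N,y_N)\geq\theta$, then $\{x_j,y_j\}$ is $\theta$-aligned with $F$ for some $0<j\leq N$.
\end{lem}

\begin{proof}
Let $\pi_E$ be the projection on $E$ along $F$. Choose $k$ such that $\|\pi_E\,\partial\phi^k\|\leq\frac12\sin\theta$ on $K$. Take $\rho\ll\theta$, and then $d,\delta\ll\rho$. Let $j$ be the first index with $\dist(x_j,y_j)\geq\rho$. Then $j\geq k$ and $\dist(x_j,y_j)<\theta$. With $\Delta_j:=\Delta(x_j,y_j)$, we have in local coordinates
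\[
\Delta_j=\partial\phi^k(x_{j-k})\Delta_{j-k}+O(\rho^2)+O(\delta),\qquad |\Delta_{j-k}|<\rho\leq|\Delta_j|.
\]
Therefore $|\pi_E\Delta_j|<|\Delta_j|\sin\theta$.
\end{proof}

\section{The linearization along an immune set}
\label{sec:linearization}

\subsection{Neutral bundles are lines}

\begin{prop}
\label{prop:line}
A neutral bundle $V_i$ has dimension one. If moreover $i<m$, the cut after $V_i$ is realized.
\end{prop}

\begin{proof}
Fix $p\in\Lambda$. Let $S\subset GL(V_i(p))$ consist of the restrictions of the differentials of closed routes at $p$. It is a nonempty open semigroup.

Since $V_i$ is not contracted, for every $N$ there is $x\in\Lambda$ such that $\|\partial\phi^N|_{V_i(x)}\|\geq1$. By (P1) we can insert a homothety of fixed ratio $1+\eta>1$ at each step of this orbit segment. Joining its ends to $p$ by (R1) shows that $S$ is unbounded. If $\mathcal B\subset S$ is a small ball, then $A\mapsto\sup_{B\in\mathcal B}|\operatorname{tr}(BA)|$ is a norm. So the trace is unbounded on $S$, and some $A_+\in S$ has an eigenvalue outside the unit circle. Since $V_i$ is not expanded, the same argument for inverses gives $A_-\in S$ with an eigenvalue inside the unit circle.

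Call a matrix \emph{mixed} if it has eigenvalues both inside and outside the unit circle. We claim that $S$ has no mixed element. Otherwise (R4) gives a forced saddle $(P,p)$ whose unstable and stable spaces both meet $V_i(p)\setminus\{0\}$. By (R2), some closed route $G$ sends a nonzero unstable vector $e$ to a stable vector $e'$. In the coordinates of the saddle,
\[
te\in W^u,\qquad te'\in W^s,\qquad G(te)=te'+O(t^2).
\]
A linear map within $O(t)$ of the identity sends $G(te)$ to $te'$. For small $t$ it can be cut off as in (P1) and absorbed in the last factor of $G$. The new word sends both $p$ and $te$ into $W^s$, contrary to Lemma~\ref{lem:two}. This proves the claim.

It follows that $|\det A_+|>1>|\det A_-|$. After a slight rescaling of $A_+$, the logarithms of these two numbers are rationally dependent. A product of powers is then an element $A\in S$ with $|\det A|=1$.

Suppose that $\dim V_i\geq2$. We may perturb $A$, keeping its determinant, so that its eigenvalues are simple. They all lie on the unit circle, because $A$ is not mixed. A further perturbation makes them roots of unity. Then the open semigroup $S$ contains the identity, hence also a mixed matrix, which is impossible.

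Thus $V_i$ is a line bundle, and some closed route has multiplier $\pm1$ on it. By (R3), its multipliers on the earlier bundles lie outside the unit circle, and those on the later bundles lie inside. Slightly increasing the modulus on $V_i$ realizes the cut.
\end{proof}

\subsection{There is at most one neutral line}

The next step uses the selecting lemma of Liao, in the following form \cite{WenLiao}. Let $F\oplus E$ be a dominated splitting into nonzero bundles over a compact invariant set $\Lambda$. In an adapted metric put
\[
\alpha(x):=\log\|\partial\phi|_{E(x)}\|,\qquad \beta(x):=\log\mathfrak m(\partial\phi|_{F(x)}),
\]
and take $\chi>0$ with $\beta-\alpha>\chi$. The splitting and this inequality extend to all orbits that stay close to $\Lambda$.

\begin{lem}[Liao]
\label{lem:liao}
Let $0<\sigma<\chi$. Suppose that $E$ is not contracted, and that every nonempty compact invariant subset of $\Lambda$ contains a point $c$ with
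\begin{equation}
\label{eq:pliss}
\sum_{j=0}^{N-1}\alpha(\phi^j(c))\leq-\sigma N\qquad\forall N\geq1.
\end{equation}
Then, for all $0<\sigma_1<\sigma_2<\sigma$, every neighborhood of $\Lambda$ contains a hyperbolic periodic orbit with stable bundle $E$, on which some point $q$ satisfies
\begin{equation}
\label{eq:liao}
\sum_{j=0}^{N-1}\alpha(\phi^j(q))\leq-\sigma_1N,\qquad
\sum_{j=1}^{N}\alpha(\phi^{-j}(q))\geq-\sigma_2N\qquad\forall N\geq1.
\end{equation}
\end{lem}

\begin{prop}
\label{prop:one}
At most one of the bundles $V_i$ is neutral.
\end{prop}

\begin{proof}
Suppose that two are neutral, and let $F\oplus E$ be the cut after the first. By Proposition~\ref{prop:line} it is realized. Moreover $F$ is not expanded and $E$ is not contracted. Take $\sigma:=\chi/3$.

\underline{The second hypothesis of Lemma~\ref{lem:liao} fails}.
Otherwise apply the lemma to infinitely many disjoint intervals $[\sigma_1,\sigma_2]\subset[\sigma/3,2\sigma/3]$. The periodic orbits obtained are distinct, since $\alpha$ has different averages on them. By \eqref{eq:liao} and domination, $E$ is contracted forward and $F$ is contracted backward from the points $q$, at uniform rates. These points therefore have local stable and unstable manifolds of uniform size, tangent to $E$ and $F$. Two of them are close enough for their manifolds to intersect transversally in both directions. An iterate of $\phi$ then has a horseshoe with trajectories in $\calO$, which contradicts immunity.

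\underline{Two disjoint invariant sets}.
There is thus a nonempty compact invariant set $K_+\subset\Lambda$ with no point satisfying \eqref{eq:pliss}. Every ergodic measure on $K_+$ has $\int\alpha\geq-\sigma$. Indeed, otherwise the Birkhoff sums of $\alpha+\sigma$ along some orbit would tend to $-\infty$, and the point at which they are maximal would satisfy \eqref{eq:pliss}. Hence $\int\beta\geq2\chi/3$ for every invariant probability measure on $K_+$, and $F$ is expanded over $K_+$.

The same argument for $\phi^{-1}$ gives a nonempty compact invariant set $K_-$ whose invariant probability measures satisfy $\int\beta\leq\chi/3$, and thus $\int\alpha\leq-2\chi/3$. So $E$ is contracted over $K_-$. The two sets carry no common invariant measure, and are therefore disjoint. We replace them by minimal subsets.

\underline{A forbidden pair of chains}.
Take $\theta<\dist(K_-,K_+)$ small enough for Lemma~\ref{lem:pair}. Take $d<\theta$ small enough for Lemma~\ref{lem:departure}, applied both to $(\phi,K_-)$ and to $(\phi^{-1},K_+)$. Finally take $\delta$ small.

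Choose $p_\pm\in K_\pm$, closed $\delta$-chains $\mathbf a_\pm$ in $K_\pm$ based at $p_\pm$, and a $\delta$-chain $\mathbf c$ in $\Lambda$ from $p_-$ to $p_+$. By repeating $\mathbf a_-$ and $\mathbf a_+$ we may give them a common length $M$, larger than that of $\mathbf c$. Consider the concatenations, read from left to right,
\[
(x_j):=\mathbf a_-\,\mathbf c,\qquad (y_j):=\mathbf c\,\mathbf a_+ .
\]
They have the same length and the same endpoints. Also $x_j\in K_-$ for $j\leq M$ and $y_j\in K_+$ for $j\geq M$. In particular $\dist(x_M,y_M)>\theta$.

Let $j_-$ be the last index before $M$, and $j_+$ the first index after $M$, at which the two chains are within distance $d$. By Lemma~\ref{lem:departure} they are $\theta$-aligned with $F$ at some index in $(j_-,M]$. By the same lemma in reversed time, they are $\theta$-aligned with $E$ at some index in $[M,j_+)$. In between, their distance exceeds $d$. This contradicts Lemma~\ref{lem:pair}.
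\end{proof}

\section{Normally hyperbolic sets}
\label{sec:NH}

A \emph{secant direction} of a compact set $\Lambda$ is a limit of unit vectors
\[
\Delta(x_k,y_k)/|\Delta(x_k,y_k)|,
\]
where $x_k\neq y_k$ are points of $\Lambda$ that converge to a common limit.

\begin{defi}
\label{def:NH}
A compact invariant set $\Lambda$ of $\phi$ is \emph{normally hyperbolic of dimension at most one} if there is a dominated splitting
\begin{equation}
\label{eq:splitting}
T_\Lambda\calX=E^u\oplus E^c\oplus E^s,\qquad \dim E^c\leq1,
\end{equation}
such that $E^u$ is expanded, $E^s$ is contracted, and every secant direction of $\Lambda$ lies in $E^c$. Any of the bundles may be zero.
\end{defi}

If $E^c=0$, such a set is finite. If $\Lambda$ is a $C^1$ arc or circle, then $E^c=T\Lambda$ and the definition is the usual one \cite{HPS}. For a flow we apply it to the time-one map.

We need a standard cone estimate. Given a dominated splitting \eqref{eq:splitting} with $E^u$ expanded and $E^s$ contracted, take an adapted metric and extend the bundles continuously to a neighborhood of $\Lambda$. Write $\Delta=\Delta^u+\Delta^c+\Delta^s$, and fix $\kappa>0$. There are $\rho>0$ and $\nu>1$ such that the following holds for all points close enough to $\Lambda$ and all maps $\tilde\phi$ that are $C^1$-close enough to $\phi$.
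\begin{itemize}
\item[(C)] If $\Delta=\Delta(x,y)$ has norm at most $\rho$ and satisfies $|\Delta^s|\geq\kappa|\Delta^u+\Delta^c|$, then $\Delta_-:=\Delta(\tilde\phi^{-1}(x),\tilde\phi^{-1}(y))$ satisfies the same cone inequality, and $|\Delta^s_-|\geq\nu|\Delta^s|$.
\end{itemize}
Indeed, both conclusions hold with a margin for $\partial\phi^{-1}$ over $\Lambda$, and the error is an arbitrarily small multiple of $|\Delta|$. The symmetric statement holds for $E^u$ and forward images. Below, $L>1$ is a common Lipschitz constant of the maps $\tilde\phi^{\pm1}$ near $\Lambda$.

A family of trajectories is \emph{$\gamma$-separated} on a time interval if any two of them are at distance more than $\gamma$ at some time in that interval. We first prove the characterization for maps.

\begin{thm}
\label{thm:maps}
For a compact chain transitive set $\Lambda$ of a smooth diffeomorphism $\phi$, the following are equivalent.
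\begin{itemize}
\item[(i)] $\Lambda$ is immune.
\item[(ii)] $\Lambda$ is normally hyperbolic of dimension at most one.
\item[(iii)] There is a neighborhood $\calO$ of $\Lambda$ with the following property. For every sequence of maps $(\phi_j)_{j\in\mathbb Z}$ that are uniformly $C^1$-close enough to $\phi$ near $\overline\calO$, and every $\gamma>0$, a family of full trajectories in $\calO$ that is $\gamma$-separated on $[0,N]$ has at most $C_\gamma(1+N)$ members.
\end{itemize}
\end{thm}

\begin{proof}
A horseshoe has exponentially many separated trajectories, so (iii) implies (i).

\underline{(i) implies (ii)}.
Propositions~\ref{prop:line} and \ref{prop:one} give \eqref{eq:splitting}, where $E^u$, $E^c$ and $E^s$ are the sums of the expanded, neutral and contracted bundles $V_i$. If $E^s$ or $E^u$ is the whole tangent bundle, then $\Lambda$ is a periodic sink or source and has no secant direction. We exclude these cases.

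Suppose that some secant direction is not in $E^c$. Replacing $\phi$ by $\phi^{-1}$ if necessary, we may assume that its $E^s$ component is nonzero. The cut $F:=E^u\oplus E^c$, $E:=E^s$ is realized: by Proposition~\ref{prop:line} if $E^c\neq0$, and by (R3) otherwise.

For some $\kappa>0$ there are arbitrarily close pairs of distinct points of $\Lambda$ that satisfy the cone inequality in (C). Iterate each pair backward until its distance first exceeds $\rho$. That distance is at most $L\rho$, and the number of steps tends to infinity. A limit of the pairs so obtained consists of two points $x\neq y$ of $\Lambda$. By (C), the vectors $\Delta(\phi^j(x),\phi^j(y))$, $j\geq0$, satisfy the cone inequality and tend to zero. Any limit of their directions stays in the cone under all forward iterates of $\partial\phi$, so it lies in $E^s$ by domination.

Take $\theta<\dist(x,y)$ small enough for Lemma~\ref{lem:pair}, and $J$ such that $\{\phi^J(x),\phi^J(y)\}$ is $\theta$-aligned with $E$. Take $d$ small enough for Lemma~\ref{lem:departure} with $K=\Lambda$, and smaller than $\dist(\phi^j(x),\phi^j(y))$ for $0\leq j\leq J$. Let $\delta$ be small.

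Since $x$ and $y$ are asymptotic, there are $\delta$-chains $\mathbf a$ and $\mathbf b$ of equal length from $x$ and from $y$ to a common point $z\in\Lambda$. Choose $\delta$-chains $\mathbf a'$ from $z$ to $x$ and $\mathbf b'$ from $z$ to $y$. The chains
\[
\mathbf b'\,\mathbf b\,\mathbf a'\qquad\text{and}\qquad\mathbf a'\,\mathbf a\,\mathbf b'
\]
have equal length. Both start at $z$, and they end at $x$ and $y$. By Lemma~\ref{lem:departure}, they become $\theta$-aligned with $F$ after the last index at which they are within distance $d$. Start them at that aligned pair, and prolong them by $J$ steps of the orbits of $x$ and $y$. The resulting chains contradict Lemma~\ref{lem:pair}.

\underline{(ii) implies that nearby forced trajectories are ordered}.
Fix a small $\kappa$. Take $\rho$ as in (C), and so small that all secants of $\Lambda$ of length at most $2L\rho$ satisfy
\begin{equation}
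\label{eq:center}
|\Delta^s|<\kappa|\Delta^u+\Delta^c|,\qquad |\Delta^u|<\kappa|\Delta^c+\Delta^s|.
\end{equation}
By compactness, if $\calO$ is small enough, \eqref{eq:center} also holds for all pairs of points of $\calO$ whose distance lies in $[\rho,L\rho]$.

Let $\Gamma_j$ be the set of positions at time $j$ of the full trajectories in $\calO$. Any two distinct points of $\Gamma_j$ at distance at most $\rho$ satisfy \eqref{eq:center}. Otherwise, iterating (C) or its symmetric version would give two points of $\calO$ at a distance in $(\rho,L\rho]$ that violate \eqref{eq:center}.

If $E^c=0$, the two inequalities \eqref{eq:center} are incompatible. Then $\Gamma_0$ has bounded cardinality and (iii) follows. If $E^c$ is a line bundle, they say that $\Delta$ is almost parallel to $E^c$. In each ball of diameter at most $\rho$, the points of $\Gamma_j$ are then totally ordered, up to reversal, by their coordinate along $E^c$. A point $y$ lies between $x$ and $z$ exactly when $\Delta(y,x)^c$ and $\Delta(y,z)^c$ point in opposite directions. Since $E^c$ is invariant under $\partial\phi$, the maps $\phi_j^{\pm1}$ preserve this relation on triples of diameter at most $\rho/L$.

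\underline{The order implies (iii)}.
It suffices to consider $\gamma\ll\rho/L^2$. Cover $\calO$ by $k$ cells of diameter less than $\gamma/10$. Take the members of a $\gamma$-separated family that start in one cell, and order them at time $0$ as $z^1,\dots,z^M$. For each consecutive pair $(z^i,z^{i+1})$, record the first time $j\leq N$ at which their distance exceeds $\gamma$, a cell containing $z^i_j$, and a cell containing $z^{i+1}_j$.

Suppose that two indices $i\neq i'$ have the same record. After exchanging $i$ and $i'$ if necessary, $z^{i'}_j$ lies strictly between $z^i_j$ and $z^{i+1}_j$. The trajectories $z^i$ and $z^{i+1}$ stay within distance $L\gamma$ on $[0,j]$, so this relation propagates back to time $0$. This is impossible, because they are consecutive. Hence $M\leq1+k^2N$, and the whole family has at most $k(1+k^2N)$ members.
\end{proof}

\begin{remm}
The condition on secants implies that each strong stable and each strong unstable manifold meets $\Lambda$ in at most one point. By a theorem of Bonatti and Crovisier \cite{BC}, $\Lambda$ then lies in a locally invariant $C^1$ submanifold tangent to $E^c$. For flows, connectedness gives more.
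\end{remm}

The precise form of Theorem~\ref{thm:intro} is the following.

\begin{thm}
\label{thm:flows}
For a compact chain transitive set $\Lambda$ of a smooth flow, the following are equivalent.
\begin{itemize}
\item[(i)] $\Lambda$ is immune.
\item[(ii)] $\Lambda$ is a fixed point with at most one eigenvalue on the imaginary axis, counted with multiplicity, or a normally hyperbolic $C^1$ arc of fixed points, or a normally hyperbolic $C^1$ circle.
\item[(iii)] There are a neighborhood $\calO$ of $\Lambda$ and $\varepsilon>0$ with the following property. For every forcing, periodic or not, with $\sup_t\|g(t,\cdot)\|_{C^1}<\varepsilon$, and every $\gamma>0$, a family of full trajectories of \eqref{eq:forced} in $\calO$ that is $\gamma$-separated on $[0,T]$ has at most $C_\gamma(1+T)$ members. In particular, the full trajectories in $\calO$ have zero entropy.
\end{itemize}
\end{thm}

\begin{proof}
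As before, (iii) implies (i). The sets in (ii) satisfy Definition~\ref{def:NH} for $\phi=\psi^1$. Applying Theorem~\ref{thm:maps} to the evolution maps of \eqref{eq:forced} over the intervals $[j,j+1]$ gives (iii).

Assume (i). By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:maps}, $\Lambda$ satisfies Definition~\ref{def:NH}. If $\Lambda$ is a point, \eqref{eq:splitting} gives the condition on the eigenvalues. Otherwise $\Lambda$ is connected and infinite, so $E^c$ is a line bundle.

Take $x\in\Lambda$ and a small closed coordinate box $B=I\times B'$ centered at $x$, with the interval $I$ along $E^c(x)$ and $\Lambda\not\subset B$. By the condition on secants, $\Lambda\cap B$ is the graph of a function with small Lipschitz constant over a closed set $A\subset I$. It meets the boundary of $B$ only above the endpoints of $I$. Since $\Lambda$ is compact and connected, every component of $\Lambda\cap B$ reaches that boundary. So every component of $A$ contains an endpoint of $I$. Near $x$, the set $\Lambda$ is therefore a graph over a nondegenerate interval. This graph is $C^1$, because its secant directions lie in the continuous bundle $E^c$.

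Thus $\Lambda$ is a compact connected $C^1$ curve, that is, an arc or a circle, and it is normally hyperbolic. A chain transitive flow on an arc fixes every point.
\end{proof}

The classification extends to sets that are not recurrent.

\begin{cor}
\label{cor:classes}
A compact invariant set of a smooth flow is immune if and only if each of its chain classes is of one of the three types in Theorem~\ref{thm:flows}(ii).
\end{cor}

\begin{proof}
Compact invariant subsets of an immune set are immune, which proves necessity. Conversely, suppose that the set is not immune. There are periodic forcings with $\|g_k\|_1\to0$ that have horseshoes in shrinking neighborhoods of it. Let $H_k\subset\calX$ be the union of the trajectories of the $k$th horseshoe, and let $H$ be a Hausdorff limit of a subsequence. Each $H_k$ contains a trajectory that returns near each of its points at arbitrarily large times. Since $g_k\to0$, the set $H$ is invariant and chain transitive for $\psi^t$. It therefore lies in one chain class, and that class violates Theorem~\ref{thm:flows}(iii).
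\end{proof}

Recall that a flow is \emph{Kupka--Smale} if its fixed points and closed orbits are hyperbolic and their stable and unstable manifolds meet transversally. On a closed manifold such flows are $C^\infty$-dense \cite{PdM}. A Kupka--Smale flow is \emph{Morse--Smale} if its nonwandering set consists of finitely many fixed points and closed orbits.

\begin{cor}
\label{cor:MS}
Let $\calX$ be a closed manifold. A smooth Kupka--Smale flow on $\calX$ is Morse--Smale if and only if $\calX$ is immune. Every smooth vector field on $\calX$ is a $C^\infty$ limit of Morse--Smale vector fields, or acquires a horseshoe under arbitrarily $C^\infty$-small periodic forcing.
\end{cor}

\begin{proof}
The chain classes of a Morse--Smale flow are hyperbolic fixed points and hyperbolic closed orbits, so Corollary~\ref{cor:classes} gives immunity.

Conversely, let the flow be Kupka--Smale and immune. It has no arc of fixed points. A hyperbolic fixed point on an invariant $C^1$ circle attracts or repels on both sides within the circle, so such a circle is not chain transitive. Hence each chain class is a hyperbolic fixed point or a hyperbolic closed orbit. If there were infinitely many classes, a sequence of distinct ones would converge to a chain transitive set, which lies in one class. This is impossible, since that class is the only nonempty invariant set in some neighborhood of it. So the flow is Morse--Smale.

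Finally, if $\calX$ is immune for $f$ with constants $(r,\varepsilon)$, it is immune for every vector field within $\varepsilon/2$ of $f$ in the $C^r$ norm. The Kupka--Smale fields among these are Morse--Smale, and they accumulate on $f$.
\end{proof}

When $\Lambda$ is an asymptotically stable attractor, it contains the strong unstable manifolds of its points, so $E^u=0$ in Definition~\ref{def:NH}. An immune chain transitive attractor is then a hyperbolic sink, a stable fixed point with a one-dimensional center manifold, or a normally attracting arc or circle. The first case is the one described by contraction in \cite{FMS}, and the others have the single dominant direction described there by differential positivity. Theorem~\ref{thm:flows} shows that no further case exists. It may be compared with Ma\~n\'e's theorem that persistent invariant manifolds are normally hyperbolic \cite{Mane}. Here the manifold is part of the conclusion.

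The closest results to Corollary~\ref{cor:MS} concern autonomous perturbations in the $C^1$ topology. Morse--Smale systems and systems with horseshoes form a $C^1$-dense set among diffeomorphisms \cite{Crovisier}, three-dimensional flows \cite{GanYang}, and flows without fixed points \cite{XiaoZheng}. Corollary~\ref{cor:MS} allows time-dependent perturbations, and in exchange it holds for all flows in the $C^\infty$ topology. Theorem~\ref{thm:flows} also decides each individual system, generic or not.

Several ideas above come from that $C^1$ theory: perturbing products of matrices along periodic orbits \cite{BDP}, obtaining one-dimensional central bundles from the absence of tangencies \cite{Wen,CSY}, the use of Liao's lemma, and the role of strong stable connections \cite{BC}. Following chains by small inputs is standard in control theory \cite{CK}. In the present proof, Lemma~\ref{lem:pair} takes the place of the closing and connecting lemmas, which are available in general only in the $C^1$ topology.

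\section{Why recurrence, and why a general forcing?}
\label{sec:why}

The two attractors compared in \cite[Section 6]{FMS} illustrate Corollary~\ref{cor:classes}. The first is an arc that joins two sinks through a saddle. Its chain classes are three hyperbolic fixed points, so it is immune. The second contains a homoclinic loop to a hyperbolic saddle. The loop is chain transitive and is not a $C^1$ circle, so this attractor is not immune. By contrast, a normally contracting circle through a saddle-node is immune, although it is not structurally stable.

Recurrence is needed to bound the dimension. The whole state space of a Morse--Smale flow is immune, whatever its dimension.

The forcing must be allowed to depend on the state. The period maps of $\dot x=Ax+u(t)$ are affine and have no horseshoe, even when $A$ has a pair of imaginary eigenvalues.

The period cannot be prescribed either. Consider a planar fixed point with eigenvalues $\pm i\omega$ and nonzero first Lyapunov coefficient, and fix $T$ with $\omega T/\pi$ irrational. For $C^\infty$-small $T$-periodic forcing, the Neimark--Sacker theorem leaves no local recurrence outside a fixed point and at most one invariant circle \cite[Chapter 4]{Kuznetsov}. By Theorem~\ref{thm:flows}, horseshoes do appear for other periods.

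Finally, immunity concerns weak forcing only. Kicks of sufficient size can make even a hyperbolic limit cycle chaotic \cite{LinYoung}.

\section{Conclusions}
\label{sec:conclusions}

Near a compact chain transitive set of a smooth flow, weak forcing has one of two effects. Either the number of distinguishable trajectories grows at most linearly for every small forcing, or some arbitrarily small periodic forcing creates a horseshoe. The first alternative holds exactly for normally hyperbolic sets of dimension at most one. Among recurrent attractors, the classes singled out by contraction and by the converse theorem for differential positivity, with their degenerate fixed points, are thus the only ones that stay simple when the system is weakly forced. The horseshoes constructed here need not attract, and the proof uses the time dependence of the forcing in an essential way. It does not settle the weak Palis conjecture for autonomous $C^r$ perturbations.

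\begin{thebibliography}{99}

\bibitem{BC} C. Bonatti, S. Crovisier, Center manifolds for partially hyperbolic sets without strong unstable connections, J. Inst. Math. Jussieu 15 (2016) 785--828.

\bibitem{BDP} C. Bonatti, L.J. D\'iaz, E.R. Pujals, A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources, Ann. of Math. 158 (2003) 355--418.

\bibitem{CK} F. Colonius, W. Kliemann, The Dynamics of Control, Birkh\"auser, 2000.

\bibitem{Conley} C. Conley, Isolated Invariant Sets and the Morse Index, CBMS 38, Amer. Math. Soc., 1978.

\bibitem{Crovisier} S. Crovisier, Birth of homoclinic intersections: a model for the central dynamics of partially hyperbolic systems, Ann. of Math. 172 (2010) 1641--1677.

\bibitem{CSY} S. Crovisier, M. Sambarino, D. Yang, Partial hyperbolicity and homoclinic tangencies, J. Eur. Math. Soc. 17 (2015) 1--49.

\bibitem{FMS} F. Forni, A. Mauroy, R. Sepulchre, Differential positivity characterizes one-dimensional normally hyperbolic attractors, arXiv:1511.06996 (2015).

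\bibitem{FS} F. Forni, R. Sepulchre, Differentially positive systems, IEEE Trans. Automat. Control 61 (2016) 346--359.

\bibitem{GanYang} S. Gan, D. Yang, Morse--Smale systems and horseshoes for three dimensional singular flows, Ann. Sci. \'Ec. Norm. Sup\'er. 51 (2018) 39--112.

\bibitem{Gourmelon} N. Gourmelon, Adapted metrics for dominated splittings, Ergodic Theory Dynam. Systems 27 (2007) 1839--1849.

\bibitem{HPS} M.W. Hirsch, C.C. Pugh, M. Shub, Invariant Manifolds, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{Hurley} M. Hurley, Chain recurrence, semiflows, and gradients, J. Dynam. Differential Equations 7 (1995) 437--456.

\bibitem{Kuznetsov} Yu.A. Kuznetsov, Elements of Applied Bifurcation Theory, 3rd ed., Springer, 2004.

\bibitem{LR} I.S. Labouriau, A.A.P. Rodrigues, Bifurcations from an attracting heteroclinic cycle under periodic forcing, arXiv:1809.04006 (2018).

\bibitem{LinYoung} K.K. Lin, L.-S. Young, Shear-induced chaos, Nonlinearity 21 (2008) 899--922.

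\bibitem{Mane} R. Ma\~n\'e, Persistent manifolds are normally hyperbolic, Trans. Amer. Math. Soc. 246 (1978) 261--283.

\bibitem{Melnikov} V.K. Melnikov, On the stability of the center for time-periodic perturbations, Trans. Moscow Math. Soc. 12 (1963) 1--57.

\bibitem{NRT} S. Newhouse, D. Ruelle, F. Takens, Occurrence of strange Axiom A attractors near quasi periodic flows on $T^m$, $m\geq3$, Comm. Math. Phys. 64 (1978) 35--40.

\bibitem{PdM} J. Palis, W. de Melo, Geometric Theory of Dynamical Systems, Springer, 1982.

\bibitem{Selgrade} J.F. Selgrade, Isolated invariant sets for flows on vector bundles, Trans. Amer. Math. Soc. 203 (1975) 359--390.

\bibitem{SSTC} L.P. Shilnikov, A.L. Shilnikov, D.V. Turaev, L.O. Chua, Methods of Qualitative Theory in Nonlinear Dynamics, Part I, World Scientific, 1998.

\bibitem{WangOtt} Q. Wang, W. Ott, Dissipative homoclinic loops and rank one chaos, arXiv:0802.4283 (2008).

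\bibitem{Wen} L. Wen, Homoclinic tangencies and dominated splittings, Nonlinearity 15 (2002) 1445--1469.

\bibitem{WenLiao} L. Wen, The selecting lemma of Liao, Discrete Contin. Dyn. Syst. 20 (2008) 159--175.

\bibitem{XiaoZheng} Q. Xiao, Z. Zheng, $C^1$ weak Palis conjecture for nonsingular flows, Discrete Contin. Dyn. Syst. 38 (2018) 1809--1832.

\end{thebibliography}

\end{document}
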